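# The Price of Equal Treatment in Egalitarian Bandit Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how equally $U$ users can be treated while an agent learns to assign them to $K$ stochastic arms. The `EgalUCB` policy of Lim, Tan and Soh gives all users the same multiset of arms, and its regret bound has an additive term of order $K-U$. We determine how much equality must be given up to improve this term. Call *envy* the expected spread, across users, of the total mean reward of the arms they receive. For large $U$ and $K/U$ bounded away from one, we prove that every policy with regret $r\ll K-U$ over a long enough horizon has envy at least
$$(1-o(1))\sqrt{8\,\frac{K-U}{U}\,\ln\frac{K-U}{r}}.$$
We also design a policy that attains this bound, including the constant $8$, when $r$ is smaller than $K-U$ by a power of $U$. In particular, no policy with bounded envy improves the additive term by more than a constant factor.

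## 1 Introduction

When many users face the same multi-armed bandit (MAB), they can share the cost of exploration. A few users try a poor arm, and everyone else learns to avoid it. This saving requires that different users be treated differently.

Lim et al. (2024) introduced `EgalMAB`, in which an agent repeatedly assigns $U$ users to distinct arms and is judged by the smallest expected cumulative reward. Their policy `EgalUCB` rotates all users through each selected set of arms. It satisfies
$$R_T=O\Bigl(\sqrt{(K-U)\,T\ln(T)/U}+(K-U)\Bigr),$$
and their problem-dependent bound has a corresponding additive term. This term reflects no sharing at all, because every user tries every arm. When the gaps are constant, it exceeds the optimal regret by a factor of order at least $U/\ln(KT)$.

The egalitarian objective alone does not justify this cost. One initial lottery over the users' labels equalizes their expected rewards under any policy, however unequal its assignments. What `EgalUCB` buys is stronger: in the end, nobody would prefer another user's list of arms. In a shared computing cluster, no customer could complain of having received slower machines.

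An agent might try to have both benefits, by sending a few users to each arm and compensating them later. The difficulty is that it does not know what it owes them. An arm can be recognized as poor long before its mean is known precisely. This leads to our question:

> *How much envy must an agent create in order to improve on the additive regret of `EgalUCB`?*

We define envy in Section 3 and describe our policies in Section 4. Sections 5 and 6 give a policy-independent lower bound and a matching upper bound. Under mild conditions, the least envy with which the regret can be reduced to $(K-U)U^{-\alpha}$ is
$$(1+o(1))\sqrt{8\alpha\,\frac{K-U}{U}\,\ln U}.$$
This quantity does not decrease with the horizon, so having more time to compensate does not help. The appendices contain the remaining proofs.

## 2 Related Works

**MAB with Multiple Plays.** After a random relabeling of the users, the `EgalMAB` regret is the multiple-play regret divided by $U$. Its problem-dependent behavior is well understood (Anantharam et al., 1987; Kveton et al., 2014). Its minimax order is $\sqrt{KT/U}$ when $K/U$ and $T$ are large enough (Audibert et al., 2014; Lattimore et al., 2018). The leading term displayed above therefore leaves little room for improvement. None of these works considers which user receives which arm.

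**MAB with Multiple Users.** Jung et al. (2020) and Baek and Farias (2021) study who bears the cost of exploration, measured by expected regret. Barnea et al. (2026) obtain $\tilde O(\sqrt{KT/m}+K)$ for a form of Thompson sampling in which all $m$ agents act identically, which has the same additive term. Harada et al. (2025) study max-min allocation to users with different values.

**Envy in MAB.** Apart from Lim et al. (2024), the closest work is that of Ben-Porat et al. (2025). They bound differences in realized rewards among identical users. In their model rewards are fixed within a round, and envy comes from the order of arrival. Procaccia et al. (2024) show that envy-freeness *in expectation* costs $\tilde\Theta(T^{2/3})$ regret when users have different values. With identical users that constraint is free. Our users are identical, the agent controls all assignments, and reward noise is not counted as envy. The only obstacle is uncertainty about the means. We know of no earlier lower bound on envy in this setting.

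## 3 `EgalMAB` Problem

**Environment.** There are $K$ arms, $U<K$ users and $T$ time steps. Write
$$d:=K-U,\qquad \Lambda:=\ln(KT).$$
Arm $a$ has mean $\mu_a\in[0,1]$ and $1$-subgaussian noise. Let $A_*$ be a set of $U$ arms with the largest total mean $\mu_*$. A set $A$ of $U$ arms has gap $\Delta_A:=\mu_*-\sum_{a\in A}\mu_a$.

Let $\mathcal S_\Delta$ be the class of instances whose nonzero gaps are all at least $\Delta$. Thus $\mathcal S_0$ contains every instance. Let $\mathcal V_\Delta\subseteq\mathcal S_\Delta$ consist of the Gaussian instances with unit variances.

**Agent Policy.** At time $t$, the agent assigns distinct arms $A_{u,t}$ to the users and observes their independent rewards. It knows $K,U,T$ and may randomize. We write $A_t$ for the set of arms played. As usual, we may suppose that the $s$-th play of an arm reveals the $s$-th entry of an i.i.d. table for that arm, whichever user makes the play.

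**Egalitarian Objective and Envy.** Let $V_u:=\sum_{t=1}^T\mu_{A_{u,t}}$, and let $\operatorname{osc}(x):=\max_u x_u-\min_u x_u$. The regret and the envy are
$$R_T:=\frac{T\mu_*}{U}-\min_u\mathbb E[V_u],\qquad D_T:=\mathbb E[\operatorname{osc}(V)].$$
The regret is that of Lim et al. (2024). Envy is the criterion we add. When $U$ divides $T$, `EgalUCB` has $D_T=0$.

Every policy satisfies
$$R_T\ge\frac1U\,\mathbb E\sum_{t=1}^T\Delta_{A_t}.\tag{1}$$
Equality holds if the users are first relabeled uniformly at random. Both of our policies begin with this step, which does not affect $D_T$.

## 4 `EgalMOSS` and `EgalDeal` Policies

Our first policy stops the round robin of `EgalUCB` after $n\le U$ steps. It uses the MOSS index of Audibert and Bubeck (2009), as Lim et al. (2024) suggested. Identify the users with $\mathbb Z_U=\{0,\dots,U-1\}$.

**Algorithm 1: `EgalMOSS`$(n)$ with horizon $T_0=nB$.** Let $M:=UT_0/d$. An unplayed arm has index $\infty$. An arm played $s$ times has index equal to its empirical mean plus
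$$g(s):=2\sqrt{\max\{0,\ln(M/s)\}/s}.$$
For each block $b=1,\dots,B$:

1. Let $A_b$ be the $U$ arms of highest index, with a fixed rule for ties.
2. Draw a uniformly random bijection $\phi:\mathbb Z_U\to A_b$.
3. In step $j=1,\dots,n$ of the block, assign arm $\phi(u+j)$ to user $u$.

Our second policy adds compensation. It has a further integer parameter $L\ge1$. Set
$$h:=\lceil10L\Lambda\rceil,\qquad H:=\lceil hU/n\rceil,\qquad J:=4(L+2)h+1.$$
Write $T-JU=(L+2)nB+\tau$ with $0\le\tau<(L+2)n$, and let $T_0:=nB$.

**Algorithm 2: `EgalDeal`$(n,L)$.**

*Stage 1: learn ($T_0$ steps).* Run `EgalMOSS`$(n)$, obtaining $A_1,\dots,A_B$. Let $B_a$ be the number of these sets that contain $a$.

*Stage 2: replay ($LT_0$ steps).* Play the same $B$ blocks $L$ more times, with fresh bijections. For each arm with $B_a>0$, let $\hat\mu_a$ be the average of its $LnB_a$ rewards from this stage.

*Stage 3: deal ($T_0+\tau$ steps).*

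1. Call each pair $(b,a)$ with $a\in A_b$ a *ticket*. Sort the tickets by $\hat\mu_a$, keeping those of each arm adjacent. Cut the list into consecutive *strata* $P_i$ with $H\le|P_i|<2H$. Put $h_i:=n|P_i|/U\in[h,4h]$ and $k_i:=\lfloor(L+2)h_i\rfloor$.
2. Each play in Stages 1 and 2 belongs to a ticket. Let $m_{u,i}$ count the plays of user $u$ that belong to $P_i$. Let $\mathcal E$ be the event that $|m_{u,i}-(L+1)h_i|\le h_i$ for all $u$ and $i$.
3. For each stratum, shuffle a deck containing $n$ cards per ticket, each naming that ticket's arm. If $\mathcal E$ holds, deal $k_i-m_{u,i}$ of these cards to user $u$. Otherwise deal none.
4. Collect all undealt cards, and add one card for each play in the first $\tau$ steps of Stage 1. Sort these cards by $\hat\mu_a$ and cut them into consecutive piles of $U$. Distribute each pile by an independent uniformly random bijection.
5. Schedule the plays so that each user plays each of its cards once.

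*Stage 4: settle ($JU$ steps).*

1. Let $\hat V_u$ be the sum of $\hat\mu_a$ over the plays of $u$ so far. Let $a^+$ and $a^-$ have the largest and smallest estimates, and put $w:=\hat\mu_{a^+}-\hat\mu_{a^-}$. Set $j_u:=\min\{J,\lfloor(\max_v\hat V_v-\hat V_u)/w\rfloor\}$, with $j_u:=0$ if $w=0$.
2. Draw $b$ uniformly from $[B]$. Choose $U-1$ arms other than $a^\pm$, taking as many as possible from $A_b$.
3. Run $J$ complete round robins over these arms and one special slot. In that slot, user $u$ plays $a^+$ on $j_u$ occasions and $a^-$ on the others.

## 5 Main Results

We state the upper bounds first, followed by the lower bound and its consequences. Throughout, $C$ denotes a sufficiently large universal constant, and
$$\rho:=\min\Bigl\{\sqrt{\frac{dT}{U}},\ \frac{d\Lambda}{U\Delta}\Bigr\}.$$
The second entry is $\infty$ when $\Delta=0$.

**Theorem 1 (Regret Upper Bound).** *Let $n\le U$ divide $T$. On every instance in $\mathcal S_\Delta$, `EgalMOSS`$(n)$ has $R_T\le C\rho+dn/U$. If $n=U$, then $D_T=0$.*

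Theorem 1 adapts standard arguments and supplies two reference points. Regret $O(\rho+d/U)$ is possible if envy is ignored, and $O(\rho+d)$ is possible with no envy. Our contribution concerns the range between them.

**Theorem 2 (Envy Upper Bound).** *Suppose that $(L\Lambda)^3\le n\le U$ and $T\ge CL^3\Lambda U$. On every instance in $\mathcal S_\Delta$, `EgalDeal`$(n,L)$ satisfies*
$$R_T\le CL\Bigl(\rho+\frac{Kn}{U}\Bigr),\qquad D_T\le\sqrt{\frac{8d}{U}\ln\Bigl\lceil\frac{LU}{n}\Bigr\rceil}+C\Bigl(1+\sqrt{\frac{K\ln U}{UL}}\Bigr).$$

**Theorem 3 (Policy-Independent Lower Bound).** *Fix $c>0$. Consider a sequence of parameters $(K,U,T,r)$ with $K\ge(1+c)U$, $r\ge1$, and*
$$U\to\infty,\qquad \ell:=\ln(d/r)\to\infty,\qquad r\ell=o(T).$$
*Let $\delta:=\frac12\min\{1,\sqrt{d/(U\ell)}\}$. If a policy has $R_T\le r$ throughout $\mathcal V_\delta$, then on some instance in $\mathcal V_\delta$ it has*
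$$D_T\ge(1-o(1))\sqrt{8d\ell/U}.$$

The policy need not use blocks or treat users symmetrically. The first consequence is that the additive term of `EgalUCB` is unavoidable even under a much weaker requirement than equal treatment.

**Corollary 4 (Price of Small Envy).** *For all $c,c'>0$ there are $\eta>0$ and $U_0$ with the following property. Let $U\ge U_0$, $K\ge(1+c)U$ and $T\ge d$. If a policy has $D_T\le c'\sqrt{d/U}$ throughout $\mathcal V_\eta$, then it has $R_T\ge\eta d$ on some instance in $\mathcal V_\eta$.*

On the same class, `EgalMOSS`$(1)$ has regret $O(d\Lambda/U)$. Small envy thus multiplies the optimal regret by $\Omega(U/\Lambda)$, a loss that persists until $KT$ is exponential in $U$.

The second consequence is the exact trade-off. Let $D^*(r,\Delta)$ be the infimum of $\sup_{\mathcal S_\Delta}D_T$ over all policies with $\sup_{\mathcal S_\Delta}R_T\le r$.

**Theorem 5 (Exact Trade-off).** *Fix $c>0$ and $\alpha\in(0,1)$, and put $r:=dU^{-\alpha}$. Let $U\to\infty$ with $K\ge(1+c)U$, $\Lambda=U^{o(1)}$ and $U\Lambda+r\ln U=o(T)$. Let $0\le\Delta\le\delta$, with $\delta$ as in Theorem 3, and suppose that $\rho=o(r)$. Then*
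$$D^*(r,\Delta)=(1+o(1))\sqrt{8\alpha\,\frac{K-U}{U}\,\ln U}.$$

The condition $\rho=o(r)$ places the regret budget above the ordinary cost of learning. Two examples show the scope of the theorem.

- If $K=2U$, $T\asymp U^{3/2}$ and $\Delta=0$, then regret $U^{1-\alpha}$ costs envy $(1+o(1))\sqrt{8\alpha\ln U}$ for every $\alpha\in(0,1/4)$.
- If $d=U^2$, $T=U^{10}$ and $\Delta=1/2$, then regret $U^{2-\alpha}$ costs envy $(1+o(1))\sqrt{8\alpha U\ln U}$ for every $\alpha\in(0,1)$.

## 6 Regret and Envy Analysis

The following heuristic guides both proofs. An arm played once by each of $n$ users leaves uncertainty of variance $1/n$ in each of their values. It contributes total variance $1$, whatever $n$ is. The $d$ suboptimal arms therefore leave variance $d/U$ per user.

A regret budget $r$ limits $n$ to roughly $rU/d$, so about $d/r$ users have nearly independent errors. The range of that many such Gaussian errors is about $2\sqrt{2(d/U)\ln(d/r)}$.

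### 6.1 Upper Bounds

Theorem 1 and Lemmas 1–4 are proved in Appendix A. The lemmas assume the hypotheses of Theorem 2.

**Lemma 1.** *`EgalDeal` is well defined, $\mathbb P(\mathcal E^{\mathsf c})\le1/T$, and $R_T\le CL(\rho+Kn/U)$.*

For arms with $B_a>0$, let $e_a:=\mu_a-\hat\mu_a$. Let $\bar e_i$ be the average of $e_a$ over the tickets of $P_i$, and put $y_{b,a}:=e_a-\bar e_i$ for $(b,a)\in P_i$. Define
$$\beta:=2\max_a|e_a|,\qquad \sigma^2:=\frac{(L+1)n}{U}\sum_{(b,a)}y_{b,a}^2.$$
We split the error of user $u$ into three parts:

- $Y_u$ is the sum of $y_{b,a}$ over its plays in Stages 1 and 2.
- $Y_u'$ is the sum of $y_{b,a}$ over the cards it is dealt from the decks.
- $Y_u''$ is the sum of $e_a$ over the cards it receives from the piles.

Stages 3 and 4 remove almost all of the estimated envy, so that only these errors remain.

**Lemma 2.** *On $\mathcal E$,*
$$\operatorname{osc}(V)\le1+(J+1)\beta+\operatorname{osc}(Y)+\operatorname{osc}(Y')+\operatorname{osc}(Y'').$$

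Frequently played arms fill entire strata, on which $y$ vanishes. This is why the next bound has leading term $d/U$ rather than $K/U$.

**Lemma 3.** *We have $\mathbb E[\sigma^2]\le d/U+3K/(UL)$ and $(J+1+\ln U)\,\mathbb E[\beta]\le C$.*

Neighboring users receive almost the same arms in Stages 1 and 2. The main error therefore needs to be controlled for only $\lceil LU/n\rceil$ users.

**Lemma 4.** *We have*
$$\mathbb E[\operatorname{osc}(Y)+\operatorname{osc}(Y')+\operatorname{osc}(Y'')]\le\mathbb E[\sigma]\sqrt{8\ln\lceil LU/n\rceil}+C\Bigl(1+\sqrt{\frac{K\ln U}{UL}}\Bigr).$$

*Proof of Theorem 2.* Lemma 1 gives the regret bound. Since $\operatorname{osc}(V)\le T$, the event $\mathcal E^{\mathsf c}$ contributes at most $1$ to $D_T$. On $\mathcal E$, combine Lemmas 2–4 with $\mathbb E[\sigma]\le\sqrt{d/U}+\sqrt{3K/(UL)}$ and $\lceil LU/n\rceil\le U$. ∎

### 6.2 Policy-Independent Lower Bound

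We use Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1).

**Fact 1.** *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. Let $X$ be a finite sum of independent centered variables, each bounded in absolute value by $\zeta$, and let $v^2=\operatorname{Var}X$. If $1/\gamma\le x\le\gamma v/\zeta$, then $\mathbb P(X>xv)\ge e^{-(1+\varepsilon)x^2/2}$.*

Fix $\varepsilon\in(0,1/100)$ and the corresponding $\gamma$. Let $\xi$ be a standard normal variable conditioned on $[-z,z]$. Choose the constant $z$ so that $2e^{-z^2/2}\le\varepsilon$ and $\operatorname{Var}\xi\ge1-\varepsilon$. Set
$$\kappa:=\max\{z/\varepsilon,\,2z/\gamma\}^2,\qquad n_0:=\lceil\kappa/\delta^2\rceil,\qquad p:=e^{-(1-\varepsilon)\ell}.$$
Since $d\ge cU$, we have $K=O(d)$ and $\delta^{-2}=O(\ell)$. Hence $n_0=o(T)$ and $r/\delta=o(T)$.

Draw a Gaussian instance as follows. Independently, each arm is *good* with probability $q:=(U+U^{2/3})/K$ and *bad* otherwise. A good arm has mean $2\delta$. A bad arm has a mean drawn uniformly from $[0,\delta]$. Let $\mathcal H$ be the event that at least $U$ arms are good. On $\mathcal H$, the instance lies in $\mathcal V_\delta$. In this subsection and Appendix B, probabilities include this prior.

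Let $T_a$ be the total number of plays of arm $a$, and let $\hat\mu_a$ now denote the average of all its rewards. The likelihood factorizes over the arms, because the policy's kernels do not depend on the means. Given the history and the types of the arms, the bad means are therefore independent, with densities proportional to
$$e^{-T_a(x-\hat\mu_a)^2/2}\,\mathbb I\{0\le x\le\delta\}.\tag{2}$$

Put $I_a:=[\hat\mu_a-z/\sqrt{T_a},\,\hat\mu_a+z/\sqrt{T_a}]$, with $I_a:=\mathbb R$ if $T_a=0$. Call a bad arm *typical* if
$$n_0\le T_a\le pU\qquad\text{and}\qquad\mu_a\in I_a\subseteq[0,\delta].$$
Let $Q$ be the number of typical arms. Low regret forces the agent to examine almost every bad arm and then abandon it.

**Lemma 5.** *Under the hypotheses of Theorem 3,*
$$\mathbb P\bigl(\mathcal H\cap\{Q\ge(1-2\sqrt\varepsilon)d\}\bigr)\ge1-6\sqrt\varepsilon-o(1).$$

The next lemma is a minoration in the spirit of Sudakov's inequality. It applies to every possible distribution of the plays among the users.

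**Lemma 6.** *Let $Q\ge d/2$, and let $(N_{u,a})$ be a $U\times Q$ matrix of nonnegative integers with column sums $T_a\in[n_0,pU]$. Let $Z_u:=\sum_aN_{u,a}\xi_a/\sqrt{T_a}$, where the $\xi_a$ are independent copies of $\xi$. Uniformly over such matrices,*
$$\mathbb E[\operatorname{osc}(Z)]\ge(1-3\varepsilon-o(1))\sqrt{8Q\ell/U}.$$

*Proof of Theorem 3.* Condition on the history, the types, and all indicators $\mathbb I\{\mu_a\in I_a\}$. This determines $\mathcal H$, the typical arms, and the number $N_{u,a}$ of plays of $a$ by $u$. By (2), the means remain independent. For a typical arm, $\mu_a=\hat\mu_a+\xi_a/\sqrt{T_a}$ with $\xi_a$ distributed as $\xi$.

Thus $V=Z+V^0$, where $Z$ is as in Lemma 6 and $V^0$ is conditionally independent of $Z$. Any compensation paid by the agent is accounted for in this decomposition. Since $\operatorname{osc}$ is a seminorm,
$$2\operatorname{osc}(Z)\le\operatorname{osc}(V^0+Z)+\operatorname{osc}(V^0-Z).$$
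The vector $Z$ is symmetric, so the conditional expectation of $\operatorname{osc}(V)$ is at least that of $\operatorname{osc}(Z)$. Lemmas 5 and 6 give
$$\sup_{\mathcal V_\delta}D_T\ge\mathbb E[\mathbb I\{\mathcal H\}\operatorname{osc}(V)]\ge\bigl(1-O(\sqrt\varepsilon)-o(1)\bigr)\sqrt{8d\ell/U}.$$
The result follows because $\varepsilon$ can be arbitrarily small. ∎

*Proof of Corollary 4.* Otherwise, for each integer $k$ there is a counterexample with $\eta=1/k$ and $U\ge k/c$. Put $r=d/k\ge1$. Then $\ell=\ln k\to\infty$ and $r\ell=o(T)$. Also $\delta\ge1/k$ for large $k$, so $\mathcal V_\delta\subseteq\mathcal V_{1/k}$. Theorem 3 gives envy at least $(1-o(1))\sqrt{8\ln k}\sqrt{d/U}$, a contradiction. ∎

### 6.3 Exact Trade-off

*Proof of Theorem 5.* The lower bound is Theorem 3 with $\ell=\alpha\ln U$, since $\mathcal V_\delta\subseteq\mathcal S_\Delta$.

For the upper bound, let $L\to\infty$ slowly enough that $L\le\ln U$, $L\rho=o(r)$ and $L^3\Lambda U=o(T)$. Take $n=\lfloor U^{1-\alpha}/L^2\rfloor$. Theorem 2 applies for large $U$ and gives
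$$R_T\le CL\rho+CKU^{-\alpha}/L=o(r).$$
Moreover, $\ln\lceil LU/n\rceil=(\alpha+o(1))\ln U$. The remaining terms of the envy bound are $o(\sqrt{d\ln(U)/U})$. ∎

## 7 Discussion

The additive regret of `EgalUCB` is, up to a constant factor, the price of keeping envy small. Reducing it by a factor $U^\alpha$ requires envy $(1+o(1))\sqrt{8\alpha(K-U)\ln(U)/U}$, and this much envy suffices. Our bounds leave three regimes open.

**Small savings.** Theorem 3 allows $d/r$ to grow arbitrarily slowly, while Theorem 5 matches it for polynomial savings.

**Short horizons.** The lower bound allows $T<U$, but the settlement stage of `EgalDeal` needs complete round robins.

**Nearly full load.** We do not determine the trade-off when $K-U=o(U)$. There the indivisibility of a single play may matter as much as estimation error.

## References

- V. Anantharam, P. Varaiya and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Transactions on Automatic Control*, 1987.
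- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.
- J. Baek and V. F. Farias. Fair exploration via axiomatic bargaining. arXiv:2106.02553, 2021.
- I. Barnea, O. Schlisselberg and Y. Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.
- O. Ben-Porat, Y. Gafni and O. Markovetzki. Envious explore and exploit. arXiv:2502.12798, 2025.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- T. Harada, S. Ito and H. Sumita. Bandit max-min fair allocation. arXiv:2505.05169, 2025.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- C. Jung, S. Kannan and N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. *SODA*, 2020.
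- B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi and B. Eriksson. Matroid bandits: Fast combinatorial optimization with learning. *UAI*, 2014.
- T. Lattimore, B. Kveton, S. Li and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- E. Lim, V. Y. F. Tan and H. Soh. Stochastic bandits for egalitarian assignment. *Transactions on Machine Learning Research*, 2024. arXiv:2410.05856.
- A. D. Procaccia, B. Schiffer and S. Zhang. Honor among bandits: No-regret learning for online fair division. arXiv:2407.01795, 2024.

## A Proofs of Upper Bounds

We use two standard facts. The first is Lemma 9.3 of Lattimore and Szepesvári (2020). Write $\hat\mu_a(s)$ for the average of the first $s$ rewards of arm $a$.

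**Fact 2.** *If $M>1$ and $x>0$, then $\mathbb P(\exists s\ge1:\hat\mu_a(s)+g(s)+x\le\mu_a)\le15/(Mx^2)$.*

The second is Bernstein's inequality and its maximal form (Boucheron et al., 2013, Chapter 2). Both follow from a bound on the moment generating function. They therefore extend to sampling without replacement by Theorem 4 of Hoeffding (1963).

**Fact 3.** *Let $X$ be a sum of independent terms. Term $i$ is the sum of $n_i$ entries sampled uniformly without replacement from a list in $[-\beta,\beta]$ whose mean square is $v_i$. Suppose $\sum_in_iv_i\le v$, and call $v$ a variance bound. Then*
$$\mathbb P(|X-\mathbb EX|\ge x)\le2\exp\Bigl(-\frac{x^2}{2v+2\beta x/3}\Bigr).$$
*Any $k$ such variables with a common mean, however dependent, have expected oscillation at most $\sqrt{8v\ln k}+\beta\ln k$.*

### Proof of Theorem 1

Here $M=UT/d$. If $M\le1$, then $R_T\le T\le d/U$, so assume $M>1$.

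As in Kveton et al. (2014), pair each $a\in A_b\setminus A_*$ with a distinct $j\in A_*\setminus A_b$. The differences $\mu_j-\mu_a\ge0$ sum to $\Delta_{A_b}$. Pairs in which $a$ is selected for the first time contribute at most $dn$ to $UR_T$.

For $j\in A_*$, let $F_j:=\sup_s(\mu_j-\hat\mu_j(s)-g(s))^+$. In each remaining pair, $a$ has been played $s$ times for a positive multiple $s$ of $n$, and each $(a,s)$ occurs at most once. The index of $a$ is at least that of $j$. For every $x>0$, it follows that
$$(\mu_j-\mu_a-3x)^+\le(F_j-x)^++(\hat\mu_a(s)-\mu_a-x)^++(g(s)-x)^+.$$

Fact 2 gives $\mathbb E(F_j-x)^+\le15/(Mx)$. The subgaussian tail bound gives
$$n\sum_{k\ge1}\mathbb E(\hat\mu_a(kn)-\mu_a-x)^+\le\int_x^\infty n\sum_{k\ge1}e^{-kny^2/2}\,dy\le\frac2x.$$
Each $j$ occurs at most once per block, and $g$ is nonincreasing. Summing over the remaining pairs yields
$$n\,\mathbb E\sum(\mu_j-\mu_a-3x)^+\le\frac{17d}{x}+d\int_0^\infty\bigl(g(\max\{s,1\})-x\bigr)^+ds.\tag{3}$$
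The integral is at most $\int_0^Mg=2\sqrt{2\pi M}\le6\sqrt M$. It is also at most $\int_0^\infty(2\sqrt{\ln(M)/s}-x)^+ds=4\ln(M)/x$.

There are at most $UB$ pairs. Taking $x=M^{-1/2}$ in (3) gives
$$UR_T\le dn+3xUT+23d\sqrt M=dn+26\sqrt{dUT}.$$
If $\Delta>0$, take $x=\Delta/6$ instead. Each difference $\mu_j-\mu_a$ is the gap of a set, so it is zero or at least $\Delta$. It is thus at most $2(\mu_j-\mu_a-3x)^+$, and
$$UR_T\le dn+12d(17+4\ln M)/\Delta.$$
Since $\ln M\le\Lambda$, the regret bound follows. If $n=U$, all users play the same arms in each block, so $D_T=0$. ∎

### Proof of Lemma 1

*Validity.* Both $J$ and $Lh$ are $O(L^2\Lambda)$, and $T_0\ge(T-JU)/(L+2)-U$. The assumption on $T$ therefore ensures
$$T_0\ge\max\{JU,\,8LhU\}.\tag{4}$$
Since $H\le2hU/n$, this implies $4H/B\le1/L$. In particular, there are at least $H$ tickets, so the strata exist. It also implies $\tau\le T_0$.

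On $\mathcal E$, the integer $m_{u,i}$ lies in $[Lh_i,(L+2)h_i]$. Hence $0\le k_i-m_{u,i}\le2h_i$. Deck $i$ has $Uh_i$ cards, and the number dealt is $Uk_i-(L+1)Uh_i\le Uh_i$.

All users are dealt the same number of cards: $\sum_ik_i-(L+1)T_0$ on $\mathcal E$, and zero otherwise. So the remaining cards divide into piles of $U$, and each user ends with $T_0+\tau$ cards.

Each arm appears on at most $T_0+\tau$ cards. View the cards as edges of a bipartite multigraph between users and arms. By König's edge-coloring theorem, they split into $T_0+\tau$ matchings. Every matching covers every user, which gives the schedule for Stage 3. Stage 4 is possible because $K-2\ge U-1$.

*The event $\mathcal E$.* Use separate reward tables for the stages, and let $\mathcal F$ be generated by the tables of Stages 1 and 2. Every arm of $A_b$ is played $n$ times in its block, whatever the bijection. Thus $\mathcal F$ determines the sets $A_b$, the estimates and the strata. Given $\mathcal F$, the bijections are independent and uniform.

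In each block, a user receives a uniform sample of $n$ of the $U$ tickets. So Fact 3 applies conditionally to $m_{u,i}$, with entries in $\{0,1\}$ and with mean and variance bound $(L+1)h_i$. Its deviation exceeds $h_i$ with probability at most $2e^{-h/(5L)}\le2(KT)^{-2}$. There are at most $UB/H\le T$ strata, so $\mathbb P(\mathcal E^{\mathsf c})\le2/(KT)\le1/T$.

*Regret.* Equality holds in (1). Let $R^{(1)}\le C\rho+dn/U$ be the contribution of Stage 1. Stage 2 contributes $LR^{(1)}$. Stage 3 rearranges the plays of Stage 1 and of an initial segment of it, so it contributes at most $2R^{(1)}$.

Every set played in Stage 4 contains at least $U-2$ arms of the randomly chosen $A_b$. Its gap is at most $\Delta_{A_b}+2$. This stage therefore contributes at most $(JU/T_0)R^{(1)}+2J$. By (4), the total is at most $(L+4)R^{(1)}+2J$. Finally, $J=O(L^2\Lambda)=O(n)$. ∎

### Proof of Lemma 2

On $\mathcal E$, each user has $k_i$ plays from stratum $i$, counting Stages 1 and 2 and the dealt cards. It also has one play from each pile.

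The ranges of $\hat\mu$ within the strata sum to at most $w$, and so do the ranges within the piles. This is the telescoping argument familiar from round-robin fair division. Hence
$$\operatorname{osc}(\hat V)\le(\max_ik_i+1)\,w\le Jw.$$
The cap $J$ therefore does not affect $j_u$, and the numbers $\hat V_u+j_uw$ have oscillation at most $w\le1+\beta$.

The value of user $u$ from Stages 1–3 is
$$\hat V_u+Y_u+Y_u'+Y_u''+\sum_ik_i\bar e_i.$$
Stage 4 adds $j_uw+j_u(e_{a^+}-e_{a^-})$ and a term common to all users. The numbers $j_u(e_{a^+}-e_{a^-})$ have oscillation at most $J\beta$. The triangle inequality completes the proof. ∎

### Proof of Lemma 3

Given Stage 1, the error $e_a$ is centered and subgaussian with variance proxy $1/(LnB_a)$. Hence $\mathbb E[\beta]\le2\sqrt{2\ln(2K)/(Ln)}$. Since $\ln(2K)\le\Lambda$ and $n\ge(L\Lambda)^3$,
$$(J+1+\ln U)\,\mathbb E[\beta]=O\bigl(\sqrt{L^3\Lambda^3/n}\bigr)=O(1).$$

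Call a stratum *mixed* if it contains tickets of different arms. On the other strata, $y$ vanishes. On a mixed stratum, centering gives $\sum y_{b,a}^2\le\sum e_a^2$, with both sums over its tickets. The tickets of an arm are consecutive, so they meet at most two mixed strata. Thus, for every outcome,
$$\sum_{(b,a)}y_{b,a}^2\le\sum_{a:B_a>0}\min\{B_a,4H\}\,e_a^2.$$
The coefficients on the right are determined by Stage 1. Using $B_a\le B$ and $\sum_aB_a=UB$,
$$\sum_{a:B_a>0}\min\Bigl\{1,\frac{4H}{B_a}\Bigr\}\le\sum_{a=1}^K\Bigl(1-\frac{B_a-4H}{B}\Bigr)=d+\frac{4HK}{B}\le d+\frac KL.$$
Therefore
$$\mathbb E[\sigma^2]\le\Bigl(1+\frac1L\Bigr)\frac{d+K/L}{U}\le\frac dU+\frac{3K}{UL}.\qquad∎$$

### Proof of Lemma 4

Condition on $\mathcal F$. The $y_{b,a}$ lie in $[-\beta,\beta]$ and sum to zero. So Fact 3 applies to each $Y_u$, with mean zero and variance bound $\sigma^2$.

Let $u^\circ$ be the largest multiple of $\lceil n/L\rceil$ not exceeding $u$. It takes at most $\lceil LU/n\rceil$ values, and $u-u^\circ\le n/L$. Write
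$$Y_u=Y_{u^\circ}+Y_u^{\rm in}-Y_u^{\rm out}.$$
Here $Y_u^{\rm in}$ sums $y$ over positions $u^\circ+n+1,\dots,u+n$ of every bijection, and $Y_u^{\rm out}$ sums it over positions $u^\circ+1,\dots,u$. Each has mean zero and variance bound $\sigma^2/L$. Three applications of Fact 3 give
$$\mathbb E[\operatorname{osc}(Y)\mid\mathcal F]\le\sigma\sqrt{8\ln\lceil LU/n\rceil}+2\sigma\sqrt{8\ln(U)/L}+3\beta\ln U.$$

Next, condition on all of Stages 1 and 2. Each user receives a uniform sample of at most $2h_i$ cards from deck $i$, on which $y$ averages to zero. Thus $Y_u'$ has mean zero and variance bound $(2n/U)\sum y_{b,a}^2\le2\sigma^2/L$.

Finally, condition also on the contents of the piles. The $Y_u''$ have a common mean. Arm $a$ appears on at most $2nB_a$ cards, so they have variance bound $(2n/U)\sum_aB_ae_a^2$. This has expectation at most $2K/(UL)$.

Apply Fact 3 to $Y'$ and $Y''$ with $k=U$. Take expectations, and use Jensen's inequality together with $\mathbb E[\sigma^2]\le4K/U$ and $\mathbb E[\beta]\ln U\le C$ from Lemma 3. ∎

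## B Proofs of Lower Bound

### Proof of Lemma 5

The number of good arms has mean $U+U^{2/3}$ and variance at most $2U$. By Chebyshev's inequality, $\mathbb P(\mathcal H)\to1$, and the number of bad arms is $(1+o(1))d$ in probability.

Let $T_{\rm bad}$ be the total number of plays of bad arms. On $\mathcal H$, each such play adds at least $\delta$ to $\sum_t\Delta_{A_t}$. By (1),
$$\mathbb E[\mathbb I\{\mathcal H\}\,T_{\rm bad}]\le Ur/\delta.\tag{5}$$
We now bound the three ways in which a bad arm can fail to be typical.

*Too many plays.* By (5), the expected number of bad arms with $T_a>pU$, counted on $\mathcal H$, is at most
$$\frac{r}{\delta p}=\frac{d\,e^{-\varepsilon\ell}}{\delta}=o(d).$$

*Too few plays.* Let $G$ be the number of good arms, and let $G'$ count those with $T_a\ge n_0$. No arm is played more than $T$ times, so $UT\le T_{\rm bad}+TG'+n_0G$. Multiplying by $\mathbb I\{\mathcal H\}$ and using (5),
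$$\mathbb E[G']\ge U\,\mathbb P(\mathcal H)-\frac{Ur}{\delta T}-\frac{n_0qK}{T}=(1-o(1))U.$$
Thus $\mathbb E[G-G']=o(U)$. Dividing by $q$,
$$\sum_a\mathbb P(T_a<n_0\mid a\text{ good})=o(K).\tag{6}$$

The event $\{T_a<n_0\}$ depends on the table of arm $a$ only through its first $n_0$ entries. For $x\in[0,\delta]$, consider the likelihood ratio of these entries under mean $x$ against mean $2\delta$. Its second moment under the latter is $e^{n_0(2\delta-x)^2}\le e^{4(\kappa+1)}$. The other arms are independent of $a$ under the prior. By Cauchy–Schwarz,
$$\mathbb P(T_a<n_0\mid\mu_a=x)\le e^{2(\kappa+1)}\,\mathbb P(T_a<n_0\mid a\text{ good})^{1/2}.$$
Average over $x$ and sum over $a$. By (6) and Cauchy–Schwarz again, the expected number of bad arms with $T_a<n_0$ is $o(K)=o(d)$.

*An unsuitable interval.* Suppose $a$ is bad. With probability $1-4\varepsilon$, its mean lies in $[2\varepsilon\delta,(1-2\varepsilon)\delta]$. The maximal inequality for the exponential martingale gives
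$$\mathbb P\bigl(\exists s\ge n_0:|\hat\mu_a(s)-\mu_a|>\varepsilon\delta\ \big|\ \mu_a\bigr)\le2e^{-n_0\varepsilon^2\delta^2/2}\le\varepsilon.$$
Also $z/\sqrt{n_0}\le\varepsilon\delta$. So, outside an event of conditional probability at most $5\varepsilon$, the condition $T_a\ge n_0$ implies $I_a\subseteq[0,\delta]$. Whenever this inclusion holds, (2) gives $I_a$ posterior probability at least $1-2e^{-z^2/2}\ge1-\varepsilon$.

Altogether, the expected number of bad arms that are not typical, counted on $\mathcal H$, is at most $(6\varepsilon+o(1))d$. Markov's inequality at level $\sqrt\varepsilon\,d$ proves the lemma. ∎

### Proof of Lemma 6

Define the *load* of user $u$ as $\lambda_u:=\sum_aN_{u,a}/T_a$. The average load is $\lambda:=Q/U$. Call $u$ *heavy* if $\lambda_u\ge(1-\varepsilon)\lambda$.

**Case 1: fewer than $U/\ell^2$ users are heavy.** The heavy users have total load at least $\varepsilon Q$, so one of them has $\lambda_u\ge\varepsilon\lambda\ell^2$. For this user, let
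$$X:=Z_u-\frac1U\sum_vZ_v=\sum_a\frac{N_{u,a}-T_a/U}{\sqrt{T_a}}\,\xi_a.$$
Eventually $T_a/U\le p\le1/2$. Since $N_{u,a}$ is a nonnegative integer, $(N_{u,a}-T_a/U)^2\ge N_{u,a}/4$. Hence $\mathbb EX^2\ge(1-\varepsilon)\lambda_u/4$.

We have $\mathbb E\xi^4\le3\le4(\mathbb E\xi^2)^2$, which implies $\mathbb EX^4\le4(\mathbb EX^2)^2$. By Hölder's inequality,
$$\mathbb E[\operatorname{osc}(Z)]\ge\mathbb E|X|\ge\tfrac12(\mathbb EX^2)^{1/2}\ge\tfrac15\,\ell\sqrt{\varepsilon\lambda}.$$
This exceeds $\sqrt{8\lambda\ell}$ for large $\ell$.

**Case 2: at least $U/\ell^2$ users are heavy.** We first find many users who share few arms. Select each heavy user independently with probability $\theta:=\varepsilon/(2pU)$. This is at most $1$ because $pU\ge n_0\ge1$. Call an arm *private* to a selected user if that user plays it and no other selected user does.

At most $pU$ users play any arm. Given that $u$ is selected, each of its arms therefore fails to be private with probability at most $\varepsilon/2$. By Markov's inequality, its private arms carry load at least $(1-\varepsilon)\lambda_u$ with probability at least $1/2$. We can thus fix a selection containing a set $W$ of users, each with private load at least $(1-\varepsilon)^2\lambda$, such that
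$$|W|\ge\frac{\theta U}{2\ell^2}=\frac{\varepsilon\,e^{(1-\varepsilon)\ell}}{4\ell^2}.\tag{7}$$

Next we make two changes, neither of which increases $\mathbb E\max_{u\in W}Z_u$.

1. Set $\xi_a$ to zero unless $a$ is private to a member of $W$. This is justified by conditional Jensen's inequality.
2. For each remaining arm in turn, replace $N_{u,a}\xi_a$ by a sum of $N_{u,a}$ independent copies of $\xi$. Indeed, every convex $f$ satisfies $f(\xi^{(1)}+\dots+\xi^{(N)})\le N^{-1}\sum_jf(N\xi^{(j)})$.

The resulting variables $\tilde Z_u$, for $u\in W$, are independent and symmetric. Each is a sum of independent centered terms bounded by $\zeta:=z\delta/\sqrt\kappa$. Its variance satisfies
$$v_u^2\ge(1-\varepsilon)^3\lambda\ge d/(4U).$$

Take $x:=\sqrt{2(1-3\varepsilon)\ell}$. Then $x\to\infty$. The definition of $\delta$ gives $x\zeta/v_u\le\sqrt2\,z/\sqrt\kappa\le\gamma$. Also $xv_u\ge t:=(1-3\varepsilon)\sqrt{2\lambda\ell}$. By Fact 1,
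$$\mathbb P(\tilde Z_u>t)\ge e^{-(1+\varepsilon)(1-3\varepsilon)\ell}\ge e^{-(1-2\varepsilon)\ell}.$$
By (7), $|W|e^{-(1-2\varepsilon)\ell}\to\infty$. So $S:=\max_{u\in W}\tilde Z_u$ exceeds $t$ with probability $1-o(1)$, and $\mathbb ES^+\ge(1-o(1))t$.

To control the negative part, fix $u_0\in W$. Then $S^-\le\tilde Z_{u_0}^-\prod_{u\in W\setminus\{u_0\}}\mathbb I\{\tilde Z_u<0\}$. Independence and symmetry give
$$\mathbb ES^-\le2^{1-|W|}\,\mathbb E\tilde Z_{u_0}^+\le2^{1-|W|}\,\mathbb ES^+.$$
Hence $\mathbb E\max_uZ_u\ge\mathbb ES\ge(1-o(1))t$. Since $Z$ is symmetric,
$$\mathbb E[\operatorname{osc}(Z)]=2\,\mathbb E\max_uZ_u\ge(1-3\varepsilon-o(1))\sqrt{8Q\ell/U}.$$
None of the error terms depends on the matrix. ∎
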